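# Bias-Corrected Estimating Equations for Marginal Logistic Additive Partial Linear Models with Proportionally Many Covariates

Claude

*Autonomous unpublished manuscript*

**Abstract:** We consider marginal logistic additive partial linear models for $n$ clusters when the number $p$ of linear covariates is proportional to $n$ and the coefficients need not be sparse. Standard estimating equations then have a bias that does not vanish. We give corrected equations that use no knowledge of the covariate distribution, the signal strength or the within-cluster dependence. We assume sub-Gaussian covariates, a coefficient vector of bounded norm, a well-conditioned design and an explicit bound on leverage, which allows $p/n\le5/16$ in the simplest case. Additive components of smoothness $d>1/2$, and every fixed contrast of the linear part, are then estimated at the rate $n^{-d/(2d+1)+\epsilon}$. If the within-cluster covariance is nondegenerate, Wald intervals of length $O(n^{-1/2})$ are asymptotically exact for all but $n^{1/(2d+1)+\epsilon}$ coefficients. Without additive components the rate is $n^{-1/2+\epsilon}$, and there are at most $n^{\epsilon}$ exceptions.

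**Key words and phrases:** Bias correction, clustered data, conditional score, GEE, polynomial splines, proportional asymptotics.

## 1. Introduction

Binary responses observed in clusters are commonly analyzed with marginal models and generalized estimating equations (GEE; Liang and Zeger (1986)). Wang (2011) allowed the number $p$ of covariates to grow with the number $n$ of clusters. Lian, Liang and Wang (2014) added nonparametric components, each approximated by $K$ spline functions. They obtained the rate $\{(K+p)/n+K^{-2d}\}^{1/2}$, and asymptotic normality under conditions that include $p^3/n\to0$. Their theory admits $p$ of order $n$ only when most coefficients are zero and the others are well separated from zero.

Without sparsity, the obstacle is bias. Even for independent observations and Gaussian covariates, Sur and Candès (2019) showed that the logistic maximum likelihood estimator is inflated by a constant factor when $p/n$ has a positive limit. Coefficients of order one are therefore estimated inconsistently.

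Existing remedies are of two kinds. The first removes terms from an expansion in $p/n$. Examples are the adjusted score of Firth (1993), its GEE version (Touloumis (2026)), the jackknife, which reaches $p\approx n^{2/3}$ (Lin et al. (2024)), and the iterated bootstrap, which reaches $p\le n^a$ for $a<1$ (Koltchinskii (2022)).

The second kind allows $p\asymp n$, but assumes that the covariates are Gaussian or are a linear image of independent coordinates (Zhao, Sur and Candès (2022); Bellec (2022); Chen, Liu and Mukherjee (2024)). In general the distortion depends on more than two moments of the covariates (Mai and Liao (2024); Wen et al. (2025); Yaakoubi et al. (2026)). Louart (2026) and Zhang et al. (2026) study the distribution of regularized estimators for non-Gaussian designs, and Zhao and Candès (2022) propose a resized bootstrap supported by simulations. We know of no published correction with a polynomial rate when $p\asymp n$ and the covariate law is an unknown sub-Gaussian one.

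This paper provides such a correction under an explicit bound on leverage. Up to a factor $n^\epsilon$, it removes the term $p/n$ from the rate of Lian, Liang and Wang (2014) for the additive components and for each contrast. It also gives Wald intervals centered at the true values for all coefficients outside a small, unknown set.

The idea is to regard a leave-one-out linear predictor as a covariate measured with Gaussian error, and to apply the conditional score of Stefanski and Carroll (1987). That score is unbiased whatever the true predictor is, so nothing about the signal or the design has to be estimated. The error variance is a leverage. The resulting system has the form of the adaptive TAP equations of Opper and Winther (2001). Clusters are handled by the within-cluster resampling of Hoffman, Sen and Weinberg (2001).

The proofs build on the leave-one-out method of El Karoui et al. (2013). The stability argument in Lemma 7.4 is related to the convex formulation of Bellec and Koriyama (2023).

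Section 2 defines the estimator and Section 3 states the results. Section 4 treats variable selection, Section 5 gives examples, and Section 6 discusses limitations. Section 7 contains the proofs.

## 2. Estimation Procedures

We observe $n$ independent and identically distributed clusters of fixed size $m$. Their law may depend on $n$. Observation $j$ of cluster $i$ consists of $Y_{ij}\in\{0,1\}$, $W_{ij}\in[0,1]^q$ and $X_{ij}\in R^p$, where $q\ge0$ is fixed and $X_{ij}$ may contain an intercept. The model is

$$P(Y_{ij}=1\mid W_{ij},X_{ij})=\mu(\theta_{ij}),\qquad \theta_{ij}=\sum_{l=1}^q\alpha_{0l}(W_{ijl})+X_{ij}^T\beta_0, \tag{2.1}$$

with $\mu(t)=e^t/(1+e^t)$ and $\int_0^1\alpha_{0l}=0$. The dependence within a cluster is unspecified.

Each $\alpha_{0l}$ is approximated in a $K$-dimensional space of splines with integral zero, for which we take an $L^2[0,1]$-orthonormal basis. Let $B_{ij}\in R^{qK}$ collect the basis functions at $W_{ij}$. Put $U_{ij}=(B_{ij}^T,X_{ij}^T)^T$ and $b=(a^T,\beta^T)^T$.

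A *resample* consists of one observation chosen uniformly from each cluster. It is an i.i.d. sample from (2.1), and we write it with the single index $i$. We first define the estimator for one resample.

Let $G\sim N(0,1)$ be independent of $Y\sim\mathrm{Bernoulli}\{\mu(\theta)\}$, and let $z=\theta+\sqrt\Gamma\,G$. By Bayes' rule,

$$\pi=\mu\{z+\Gamma(Y-1/2)\} \tag{2.2}$$

is the conditional probability that $Y=1$ given $\Gamma(Y-1/2)+\sqrt\Gamma\,G$. Hence $E(Y-\pi)=0$ for every $\theta$. Think of $z$ as a leave-one-out predictor. The in-sample predictor is then approximately $z+\Gamma(Y-\pi)=\mathrm{logit}\,\pi-\Gamma(\pi-1/2)$.

With $v_i=\pi_i(1-\pi_i)$ and $h_i=\Gamma_iv_i$, this suggests the equations

$$\sum_iU_i(Y_i-\pi_i)=0,\qquad \mathrm{logit}\,\pi_i+\frac{h_i(1-2\pi_i)}{2v_i}=U_i^Tb, \tag{2.3}$$

$$h_i=D_iU_i^T\Big(\sum_jD_jU_jU_j^T\Big)^{-1}U_i,\qquad D_i=\frac{v_i}{1-h_i}. \tag{2.4}$$

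Setting $h_i=0$ in (2.3) gives the usual working-independence equations.

To exclude spurious roots, we solve this system under constraints. Let $\delta_n=\exp\{-(\log n)^{2/3}\}$. For $w=(\pi,h)$ and $v=\pi(1-\pi)$, define

$$\mathcal K=\{w:\delta_n\le h\le2v\},\qquad T(w)=\Big(\mathrm{logit}\,\pi+\frac{h(1-2\pi)}{2v},\ \frac12\log\frac{h(1-h)}{v}\Big).$$

Let $\mathcal C=\{(w_i)\in\mathcal K^n:\sum_iU_i(Y_i-\pi_i)=0\}$. For $h\in R^n$, let

$$\Psi(h)=\sup_{A\succ0}\Big\{\log\det A-\sum_ih_i\log(U_i^TAU_i/n)\Big\}.$$

This convex, lower semicontinuous function is familiar from the Brascamp–Lieb inequality (Barthe (1998)). We seek $\hat w\in\mathcal C$ with $\Psi(\hat h)<\infty$ such that

$$\sum_i\langle T(\hat w_i),w_i-\hat w_i\rangle+\tfrac12\Psi(h)-\tfrac12\Psi(\hat h)\ge0\quad\text{for all }w\in\mathcal C. \tag{2.5}$$

The estimate of $b$ is the least squares coefficient of $T_1(\hat w_i)$ on $U_i$. It is set to zero if it is undefined.

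**Proposition 2.1.** *If $\Psi$ is finite somewhere on $\mathcal C$, then (2.5) has exactly one solution. If (2.3)–(2.4) has a root with all $(\pi_i,h_i)\in\mathcal K$, then that root is the solution and its $b$ is the estimate.*

Let $\hat J=n^{-1}\sum_i\hat v_i(1-\hat h_i)^{-1}U_iU_i^T$, and let $\hat s_k^2$ be the diagonal entry of $\hat J^{-1}$ belonging to $\beta_k$. Repeat the fit on $R$ resamples, drawn independently given the data. The final estimator and its variance estimate are

$$\hat b=\frac1R\sum_r\hat b^{(r)},\qquad \hat\sigma_k^2=\frac1R\sum_r\big\{(\hat s_k^{(r)})^2-n(\hat\beta_k^{(r)}-\hat\beta_k)^2\big\}.$$

The spline coefficients in $\hat b$ define $\hat\alpha_1,\dots,\hat\alpha_q$.

## 3. Main Theoretical Results

Throughout, $c$ and $C$ are positive constants independent of $n$. An event holds *with overwhelming probability* (w.o.p.) if its complement has probability $O(n^{-A})$ for every $A$. Let $(W,X,Y,\theta)$ refer to one observation of a resample.

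With $\pi$ as in (2.2), put $I(\theta,\Gamma)=E\{\pi(1-\pi)\}$ and

$$H_\gamma=E\{I(\theta,\gamma)XX^T\}.$$

Since $I(\theta,0)=\dot\mu(\theta)$, the matrix $H_0$ is the ordinary Fisher information. We use the following conditions.

(A1) $E\exp\{c(u^TX)^2\}\le2$ for all unit vectors $u$, and $cn\le\|X\|^2\le Cn$ almost surely.

(A2) $\|\beta_0\|\le C$, and each $\alpha_{0l}$ has Hölder norm of order $d>0$ at most $C$.

(A3) The splines have a fixed order greater than $d$ and deterministic quasi-uniform knots, and $K\le n^{1/2-c}$.

(A4) W.o.p., $\lambda_{\min}(n^{-1}\sum_{i\le n-4}U_iU_i^T)\ge c$ and $\lambda_{\max}(n^{-1}\sum_{i\le n}U_iU_i^T)\le C$ in a resample.

(A5) For some constant $\gamma<2$, $X^TH_\gamma^{-1}X/n\le\gamma$ almost surely.

(A6) The covariance matrix of $(Y_{i1},\dots,Y_{im})$, given all covariates of the cluster, is at least $c\,\mathrm{diag}\{\dot\mu(\theta_{ij})\}$.

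**Remark 3.1.** Conditions (A1) and (A4) force $p\asymp n$. The coordinates of $X$ may be discrete, dependent, and related to $W$ in any way compatible with these conditions. No smoothness of $E(X\mid W)$ is required. Conditions (A4) and (A6) are counterparts of the eigenvalue conditions of Lian, Liang and Wang (2014).

If the almost sure bounds in (A1) and (A5) hold only w.o.p., one can redraw the offending observations and enlarge $\gamma$ slightly. This leaves the sample unchanged w.o.p. and has a negligible effect on the expectations below.

Condition (A5) is what limits $p/n$. The next result gives a simple sufficient condition: the classical variance of each fitted logit is at most $5/4$.

**Proposition 3.1.** *(i) Condition (A5) holds if $X^TH_0^{-1}X/n\le5/4$ almost surely.*

*(ii) Under (A5) there is a matrix $H$ with $0.63H_0\preceq H\preceq H_0$ such that*

$$H=E\{I(\theta,\Gamma)XX^T\},\qquad \Gamma=X^TH^{-1}X/n\le\gamma. \tag{3.1}$$

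Put $\rho_n=(K/n)^{1/2}+K^{-d}$. If $q=0$, put $\rho_n=n^{-1/2}$.

**Theorem 3.1 (Rates).** *Assume (A1)–(A5) and $R\le n$. For every $\epsilon>0$ and every deterministic unit vector $u$, w.o.p.,*

$$\sum_{l=1}^q\|\hat\alpha_l-\alpha_{0l}\|_{L^2[0,1]}+|u^T(\hat\beta-\beta_0)|\le n^\epsilon\rho_n.$$

*The probability bound is uniform in $u$.*

**Theorem 3.2 (Asymptotic normality).** *Assume (A1)–(A5). Let either $R=1$, or $R\to\infty$ with $R\le n$ and (A6). For every $\epsilon>0$ there are deterministic sets $\mathcal E_n$, of size at most $n^{1+\epsilon}\rho_n^2$ for large $n$, such that*

$$\max_{k\notin\mathcal E_n}\ \sup_t\Big|P\Big\{\frac{\sqrt n(\hat\beta_k-\beta_{0k})}{\hat\sigma_k}\le t\Big\}-\Phi(t)\Big|\to0.$$

*For $k\notin\mathcal E_n$, $\hat\sigma_k^2\le(H^{-1})_{kk}+o_p(1)$, with equality when $R=1$.*

**Remark 3.2.** For $d>1/2$ we may take $K\asymp n^{1/(2d+1)}$. Then $\rho_n\asymp n^{-d/(2d+1)}$, the rate of Stone (1986) for a model with no linear part, and $n\rho_n^2\asymp n^{1/(2d+1)}$. The matrix $H$ takes the place of the Fisher information. The resulting variance is less than $1.6$ times the classical one for a single resample.

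## 4. Variable Selection

Theorem 3.1 and a union bound give $\max_k|\hat\beta_k-\beta_{0k}|\le n^\epsilon\rho_n$ w.o.p. This has the following consequence.

**Corollary 4.1.** *Under the conditions of Theorem 3.1, let $\lambda_n\ge n^\epsilon\rho_n$ for some $\epsilon>0$. W.o.p., the set $\{k:|\hat\beta_k|>\lambda_n\}$ contains every $k$ with $|\beta_{0k}|>2\lambda_n$ and no $k$ with $\beta_{0k}=0$.*

There is no restriction on the number of small nonzero coefficients.

## 5. Examples

The examples are analytic; we report no simulations.

**Example 1 (binary covariates).** Let $q=0$, let $X$ consist of independent random signs, and let $\|\beta_0\|_1\le A$. Condition (A4) holds for $p/n\le1-c$ (Rudelson and Vershynin (2009)). Since $H_0\succeq\dot\mu(A)\,\mathrm{Id}$, (A5) holds if $p/n\le\frac54\dot\mu(A)$. At $A=0$ this is $p/n\le5/16$.

**Example 2 (scale mixtures with additive components).** Let $W$ have a density bounded away from zero and infinity. Let $X=(1,sZ^T)^T$, where $s\in[c,C]$ may depend on $W$, and $Z$ is standard normal and independent of $(W,s)$. Conditioning on $(W,s)$ shows that (A4) holds for $p/n\le1-c$. Condition (A5) holds in the sense of Remark 3.1 when $p/n$ is below a positive constant.

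If $s=1$, then $H_\gamma$ differs from $E\{I(\theta,\gamma)\}\mathrm{Id}$ by a matrix of rank at most two. It then suffices that $p/n\le2E\{I(\theta,2)\}-c$. For a vanishing signal, $2I(0,2)$ is about $0.32$.

## 6. Conclusions and Discussions

Under (A1)–(A5), the bias caused by proportionally many covariates can be removed by one system of equations, the same for all covariate laws.

The results have several limitations. The set $\mathcal E_n$ is unknown, so for a prespecified coefficient we prove only the rate in Theorem 3.1. That rate carries a factor $n^\epsilon$. Within-cluster resampling uses all observations but no working correlation, and we make no efficiency claim.

The constant 2 in (A5) comes from the monotonicity of $T$. Equation (3.1) remains solvable further. In Example 1 with $A=0$ it is solvable up to $p/n=\max_\gamma\gamma I(0,\gamma)\approx0.48$. Whether the conclusions extend to that range is open.

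## 7. Proofs

**Proof of Proposition 2.1.** The set $\mathcal K$ is convex. On it, with $\Gamma=h/v\le2$,

$$\partial_\pi T_1=\frac{1-\Gamma/2}{v}+\Gamma\ge2,\qquad \partial_hT_1=-\partial_\pi T_2=\frac{1-2\pi}{2v},\qquad \partial_hT_2=\frac{1-2h}{2h(1-h)}\ge2(1-2h).$$

Thus $T$ is $C/\delta_n$-Lipschitz, and integration along a segment gives

$$\langle T(w)-T(w'),w-w'\rangle\ge2(\pi-\pi')^2+2(1-h-h')(h-h')^2. \tag{7.1}$$

Next let $D_i>0$ be any weights for which $J=n^{-1}\sum D_iU_iU_i^T$ is invertible. Put $a_i=U_i^TJ^{-1}U_i/n$ and $h_i=D_ia_i$. The unit vectors $u_i=(na_i)^{-1/2}J^{-1/2}U_i$ satisfy $\sum h_iu_iu_i^T=\mathrm{Id}$. By Jensen's inequality, for $A\succ0$,

$$\sum_ih_i\log(u_i^TJ^{1/2}AJ^{1/2}u_i)\ge\log\det(JA).$$

So the supremum defining $\Psi(h)$ is attained at $J^{-1}$. Consequently $\Psi(h)<\infty$ and

$$\Psi(h')\ge\Psi(h)-\sum_i(h_i'-h_i)\log a_i\quad\text{for all }h'. \tag{7.2}$$

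Solutions of (2.5) are the fixed points of $w\mapsto\mathrm{prox}\{w-T(w)\}$, where prox is the proximal map of $\Psi/2$ restricted to $\mathcal C$. One exists by Brouwer's theorem. Adding the inequalities (2.5) for two solutions and using (7.1), with $h,h'\le1/2$, gives uniqueness.

A root of (2.3)–(2.4) has $T(w_i)=(U_i^Tb,\frac12\log a_i)$. It satisfies (2.5) by (7.2), because $\sum U_i\pi_i$ is constant on $\mathcal C$. □

**Proof of Proposition 3.1.** By (2.2), $I(\theta,\gamma)$ is the minimum mean squared error for $Y$ given $\sqrt\gamma(Y-1/2)+G$. It is therefore nonincreasing in $\gamma$. If $\varphi_\pm$ are the $N(\pm\sqrt\gamma/2,1)$ densities and $\mu=\mu(\theta)$, then

$$\frac{I(\theta,\gamma)}{\dot\mu(\theta)}=\int\frac{\varphi_+\varphi_-}{\mu\varphi_++(1-\mu)\varphi_-}.$$

The integral is convex in $\mu$ and symmetric about $1/2$. Since $\cosh t\le e^{t^2/2}$, it is at least

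$$e^{-\gamma/8}E\,\mathrm{sech}(\sqrt\gamma\,G/2)\ge e^{-\gamma/8}(1+\gamma/4)^{-1/2}.$$

This bound exceeds $0.63$ for $\gamma\le2$. At $\gamma=1.95$ it exceeds $1.25/\gamma$, which proves (i).

Under (A5), the right side of (3.1) maps $\{H:H_\gamma\preceq H\preceq H_0\}$ continuously into itself. Brouwer's theorem gives (ii). □

**Notation and an auxiliary estimator.** Write $\zeta\prec a_n$ or $\zeta=O_\prec(a_n)$ if $(E\|\zeta\|^k)^{1/k}\le C_{k,\epsilon}n^\epsilon a_n$ for all $k$ and $\epsilon>0$. Such bounds are preserved by products, by conditional expectations, and by maxima over polynomially many indices. They imply $\|\zeta\|\le n^\epsilon a_n$ w.o.p. Matrix norms are operator norms unless marked $F$, for Frobenius.

Put $x_i=X_i/\sqrt n$. By (A1), if $v$ and $A$ are independent of $x_i$, then

$$x_i^Tv\prec n^{-1/2}\|v\|,\qquad \|Ax_i\|\prec n^{-1/2}\|A\|_F. \tag{7.3}$$

We also use Burkholder's inequality in the following form. Let $\zeta$ be a vector-valued function of $O(n)$ independent variables. If, for each $i$, $\zeta$ is within $O_\prec(a_n)$ of a function not involving variable $i$, then

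$$\zeta-E\zeta\prec\sqrt n\,a_n. \tag{7.4}$$

By (A4), $EUU^T$ has eigenvalues in $[c,C]$. Since $X$ and $\theta$ are sub-Gaussian, so do $H_0$ and $H$, with other constants. Thus $\Gamma_i=x_i^TH^{-1}x_i\in[c,\gamma]$. By (A3), $\|B_i\|^2\le CK$, and the $\alpha_{0l}$ have spline approximations with coefficient vector $a_0$ and uniform error $O(K^{-d})$ (de Boor (2001)).

Let $P_i(\eta)$ be the solution $\pi$ of $\mathrm{logit}\,\pi-\Gamma_i(\pi-1/2)=\eta$. Then $P_i'=v/(1-\Gamma_iv)$, where $v=\pi(1-\pi)$. Put $L=(\log n)^{3/5}$. Let $\chi$ be smooth and nondecreasing, zero on $[-L,L]$, of slope one outside $[-L-1,L+1]$, and with derivatives bounded uniformly in $n$. Define

$$g_i(\eta)=P_i(\eta)-Y_i+\chi(\eta).$$

Then $g_i'\ge ce^{-L}$, all derivatives of $g_i$ are bounded, and $e^L\prec1$. For $\tau\ge0$, let $\tilde g_i(z,\tau)$ solve $\tilde g=g_i(z-\tau\tilde g)$. Note that $|\tilde g_i(z,\tau)|\le|g_i(z)|$.

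Put $\alpha_i=\sum_l\alpha_{0l}(W_{il})$. For a set $S$ of at least $n-4$ indices, define $\beta_S$ and $J_S$ by

$$\sum_{j\in S}x_jg_j(\eta_j)=0,\qquad \eta_j=\alpha_j+X_j^T\beta_S,\qquad J_S=\sum_{j\in S}g_j'(\eta_j)x_jx_j^T.$$

Set $\beta_S=0$ and $J_S=\mathrm{Id}$ if the eigenvalue bounds of (A4) fail for $S$. All these quantities have polynomially bounded moments, so such events may be ignored. Strong monotonicity gives $\|\beta_S\|+\|J_S^{-1}\|\le Ce^L$.

**Lemma 7.1.** *Let $i\in S$ and $|S|\ge n-3$. Denote deletion of $i$ by the subscript $-$. Put*

$$\Delta_i=\sqrt n(\beta_S-\beta_-),\qquad z_i=\alpha_i+X_i^T\beta_-,\qquad \tau_i=x_i^TJ_-^{-1}x_i.$$

*(a) $\Delta_i=-\tilde g_i(z_i,\tau_i)J_-^{-1}x_i+O_\prec(n^{-1/2})$, and $x_j^T\Delta_i\prec n^{-1/2}$ for $j\in S\setminus\{i\}$.*

*(b) Let $|S|\ge n-2$. Let $y_S$ be $\beta_S$, or $J_S^{-1}u$ for a fixed unit vector $u$. Then $y_S-y_-\prec n^{-1/2}$, and $v^T(y_S-y_-)\prec n^{-1}$ for every unit vector $v$ independent of cluster $i$.*

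*Proof.* (a) Let $\tilde\Delta=-\tilde g_i(z_i,\tau_i)J_-^{-1}x_i$. By (7.3), $z_i\prec1$ and $x_j^T\tilde\Delta\prec n^{-1/2}$ for $j\ne i$. At $\beta_-+\tilde\Delta/\sqrt n$, the estimating function for $S$ equals $\sum_{j\ne i}x_jO\{(x_j^T\tilde\Delta)^2\}$. By (A4) this is $O_\prec(n^{-1/2})$. Strong monotonicity gives (a).

(b) For $\beta_S$, use (a) and (7.3). For $J_S^{-1}u$, part (a) gives

$$J_S-J_-=g_i'(\eta_i)x_ix_i^T+\sum_{j\ne i}\varepsilon_jx_jx_j^T,\qquad \varepsilon_j=g_j''(\eta_{j,-})x_j^T\Delta_i+O_\prec(n^{-1})\prec n^{-1/2}. \tag{7.5}$$

Hence $(J_S-J_-)v\prec n^{-1/2}$ and $(J_S^{-1}-J_-^{-1})v\prec n^{-1/2}$ for unit $v$ independent of cluster $i$. This step needs only $|S|\ge n-3$. Applying it to the deletion of $j$ from $S\setminus\{i\}$, and using (7.3), gives $x_j^Ty_-\prec n^{-1/2}$.

With $v_-=J_-^{-1}v$, it follows that

$$v^T(y_S-y_-)=-v_-^T(J_S-J_-)y_-+O_\prec(n^{-1})=-\lambda^T\Delta_i+O_\prec(n^{-1}),$$

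where $\lambda=\sum_{j\ne i}g_j''(\eta_{j,-})(x_j^Tv_-)(x_j^Ty_-)x_j$. This vector is independent of cluster $i$ and is $O_\prec(n^{-1/2})$. By (a) and (7.3), $\lambda^T\Delta_i\prec n^{-1}$. □

Call a function *regular* if its first two derivatives are bounded by $e^{CL}$ times a polynomial in the norms of its arguments. Let $F$ be a regular function of finitely many of the vectors $y_S$, possibly computed from overlapping samples. By Lemma 7.1(b) and Taylor's formula, deleting one cluster changes $F$ by $O_\prec(n^{-1})$. So (7.4) gives

$$F-EF\prec n^{-1/2}. \tag{7.6}$$

From now on let $S=\{1,\dots,n-1\}$, $\bar\beta=E\beta_S$ and $Q=EJ_S^{-1}$. By (7.6) and Lemma 7.1(b), for fixed unit vectors $u,u'$,

$$u^T(J_{S'}^{-1}-Q)u'\prec n^{-1/2}\quad\text{whenever }|S'|\ge n-2. \tag{7.7}$$

**Lemma 7.2.** *We have $\sqrt n(\beta_S-\bar\beta)=\xi+\zeta$, where $E\xi=0$, $\zeta\prec1$, and $u^T\xi\prec1$ for unit $u$. Let $\xi^{(1)},\dots,\xi^{(k)}$ come from a fixed number of resamples, not necessarily distinct, and let $\|u_r\|\le C$. If $\phi$ has polynomially bounded derivatives up to order three, then*

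$$E\phi(u_1^T\xi^{(1)},\dots,u_k^T\xi^{(k)})=E\phi(N)+O_\prec(n^{-1/2}),$$

*where $N$ is centered normal with the same covariance.*

*Proof.* Let $E_i$ condition on the first $i$ clusters and their resampling indices. Then $\sqrt n(\beta_S-\bar\beta)=\sum_i(E_i-E_{i-1})\Delta_i$. Put

$$d_i=-(E_i-E_{i-1})\{\tilde g_i(z_i,x_i^TQx_i)J_-^{-1}x_i\},\qquad \xi=\sum_id_i.$$

By Lemma 7.1(a) and (7.7), $\zeta$ is a sum of martingale differences of size $O_\prec(n^{-1/2})$. Hence $\zeta\prec1$. Also $u^Td_i\prec n^{-1/2}$, so $u^T\xi\prec1$.

The conditional covariance $E_{i-1}\{(u_r^Td_i^{(r)})(u_s^Td_i^{(s)})\}$ equals $n^{-1}E_{i-1}F(y,\beta,y',\beta')$. Here $F$ is the covariance, over one new cluster, of

$$X^{(r)T}y\ \tilde g^{(r)}(\alpha^{(r)}+X^{(r)T}\beta,\ x^{(r)T}Qx^{(r)})$$

and the corresponding expression in $(s,y',\beta')$. The pairs $(y,\beta)=(J_-^{-1}u_r,\beta_-)$ and $(y',\beta')$ are computed from two samples. These samples share the clusters before $i$, omit $i$, and have independent clusters after $i$.

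By (A1) and Hölder's inequality, $F$ is regular. By (7.6), the conditional covariance is within $O_\prec(n^{-3/2})$ of its mean.

Now replace the martingale differences, from last to first, by independent normal vectors with the same unconditional covariances. In each Taylor expansion the first-order terms vanish. The difference of the second-order terms and the third-order remainders are $O_\prec(n^{-3/2})$. Summing over $i$ completes the proof. □

Drop the index from the $n$th observation, and let $\Omega=\mathrm{Cov}(\xi)$. Define

$$f(s)=\tilde g(\alpha+X^T\bar\beta+s,\ x^TQx).$$

Let $f_*$ and $\dot f_*$ be the values of $f$ and $f'$ at $(x^T\Omega x)^{1/2}G$, where $G$ is an independent standard normal variable. Put $F_*=E(\dot f_*XX^T)$ and $M=E(f_*^2XX^T)$. The matrices $Q,\Omega,F_*,M$ all have norm $O_\prec(1)$.

**Lemma 7.3.** $\|E(f_*X)\|\prec n^{-1/2}$, $\ \|F_*Q-\mathrm{Id}\|_F\prec1$, *and* $\|\Omega-QMQ\|_F\prec1$.

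*Proof.* Write $\tilde\beta,J,\eta_i$ for the auxiliary quantities computed from all $n$ observations. We have $x^T\zeta\prec n^{-1/2}$. Lemma 7.1(a), (7.5), (7.7) and the Sherman–Morrison formula give, with errors $O_\prec(n^{-1/2})$,

$$g(\eta)\approx f(x^T\xi),\qquad \Delta_n\approx-f(x^T\xi)J_S^{-1}x,\qquad g'(\eta)J^{-1}x\approx f'(x^T\xi)J_S^{-1}x. \tag{7.8}$$

We apply Lemma 7.2 conditionally on the $n$th observation.

By exchangeability, $E\{g(\eta)X\}=0$ up to a negligible term. Since $\|E(aX)\|\le C\|a\|_{L^2}$ for any variable $a$, the first claim follows. For the same reason the function

$$\Lambda(\beta)=E\{X\tilde g(\alpha+X^T\beta,x^TQx)\}$$

satisfies $\|E\Lambda(\beta_S)\|\prec n^{-1/2}$. By (7.6), $u^T\Lambda(\beta_S)\prec n^{-1/2}$ for each unit $u$.

Fix $A$ with $\|A\|_F\le1$. By (7.3), $Ax$ and $A^Tx$ are $O_\prec(n^{-1/2})$. Exchangeability, (7.7), (7.8) and Lemma 7.2 give

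$$\mathrm{tr}A=nE\{g'(\eta)x^TJ^{-1}Ax\}+o(1)=\mathrm{tr}(F_*QA)+O_\prec(1).$$

This is the second claim.

Next multiply the estimating equation by $A\sqrt n(\tilde\beta-\bar\beta)$. Exchangeability gives

$$nE\{g(\eta)\,x^TA(\xi+\zeta+\Delta_n)\}=o(1).$$

Each of $x^TA\xi$, $x^TA\zeta$ and $x^TA\Delta_n$ is $O_\prec(n^{-1/2})$. So changing $g(\eta)$ by $O_\prec(n^{-1/2})$ costs only $O_\prec(1)$. Up to such errors, the three terms are as follows.

- The $\xi$ term is $\mathrm{tr}(A\Omega F_*)$, by Lemma 7.2 and Gaussian integration by parts.
- The $\zeta$ term is $\sqrt nE\{\Lambda(\beta_S)^TA\zeta\}$. This is $O_\prec(1)$, because $A^T\Lambda(\beta_S)\prec n^{-1/2}$.
- The $\Delta_n$ term is $-\mathrm{tr}(AQM)$, by (7.7), (7.8) and Lemma 7.2.

Thus $\|\Omega F_*-QM\|_F\prec1$. Multiplying by $Q$ on the right proves the third claim. □

The next lemma shows that the bias has been removed. With the same $G$, put

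$$\pi_0=\mu\{\theta+\sqrt\Gamma\,G+\Gamma(Y-1/2)\},\qquad f_0=\pi_0-Y.$$

**Lemma 7.4.** $\|\bar\beta-\beta_0\|+\|f_*-f_0\|_{L^2}\prec n^{-1/2}$, *and* $\|Q-H^{-1}\|_F+\|\Omega-H^{-1}\|_F\prec1$.

*Proof.* Let $E_G$ integrate over $G$ only. Put $\eta_0=\theta+\sqrt\Gamma\,G-\Gamma f_0$ and $\phi_0=E_G\{\pi_0(1-\pi_0)\}\le1/4$. Then $f_0=g(\eta_0)$ when $|\eta_0|\le L$, which holds w.o.p. By (2.2) and (3.1),

$$E(f_0\mid W,X)=0,\qquad E(f_0^2XX^T)=E(\phi_0XX^T)=H,\qquad E_G(f_0G)=\phi_0\sqrt\Gamma.$$

Changing $Y$ changes $f_*$ by at least $ce^{-L}$. Hence $M\succeq ce^{-2L}H_0$. Since $Q\succeq c\,\mathrm{Id}$, the variable $V=x^TQMQx$ is at least $ce^{-2L}$. By Lemma 7.3 and (7.3), $V-x^T\Omega x\prec n^{-1/2}$. Define

$$\bar\eta=\alpha+X^T\bar\beta+\sqrt V\,G-(x^TQx)f_*,\qquad \phi=E_G(f_*G)/\sqrt V\ge0.$$

Then $f_*=g(\bar\eta)+O_\prec(n^{-1/2})$ and $\phi=E_G\dot f_*+O_\prec(n^{-1/2})$. For any variable $a$, (7.3) gives

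$$\|E(aXX^T)\|_F\le C\sqrt n\,\|a\|_{L^2}. \tag{7.9}$$

Therefore $\Xi=E(\phi XX^T)Q-\mathrm{Id}$ satisfies $\|\Xi\|_F\prec1$.

Put

$$M_1=E(f_*f_0XX^T),\qquad V_1=x^TQM_1H^{-1}x,\qquad \kappa=\sqrt{V\Gamma}-V_1.$$

By Cauchy–Schwarz, $\kappa\ge0$. Also put

$$\omega=f_*Qx-f_0H^{-1}x,\qquad \mathsf d^2=E(\omega^TH\omega),\qquad N=MQ-M_1H^{-1}=\sqrt nE(f_*X\omega^T).$$

Bessel's inequality gives $\|N\|_F\le C\sqrt n\,\|M\|^{1/2}\mathsf d$. Taking traces gives

$$E\{\phi(V-V_1)\}=E(f_*x^T\omega)+n^{-1}\mathrm{tr}(\Xi N),\qquad E\{\phi_0(\Gamma-V_1)\}=-E(f_0x^T\omega).$$

Now

$$\bar\eta-\eta_0=X^T(\bar\beta-\beta_0)+(\sqrt V-\sqrt\Gamma)G-x^T\omega. \tag{7.10}$$

Multiply by $f_*-f_0$ and take expectations. The terms involving $x^T\omega$ cancel, leaving

$$E\{(f_*-f_0)(\bar\eta-\eta_0)\}+E\{(\phi+\phi_0)\kappa\}=E(f_*X)^T(\bar\beta-\beta_0)+n^{-1}\mathrm{tr}(\Xi N). \tag{7.11}$$

Let $\ell^2=E(\bar\eta-\eta_0)^2+E(\phi_0\kappa)$. We bound $\mathsf d$ and $\|\bar\beta-\beta_0\|$ in terms of $\ell$. First,

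$$E\{\phi_0(\sqrt V-\sqrt\Gamma)^2\}+2E(\phi_0\kappa)=E\{\phi_0(V+\Gamma-2V_1)\}=\mathsf d^2.$$

Second, $(x^T\omega)^2\le\Gamma\,\omega^TH\omega$ and $\phi_0\Gamma\le1/2$, so $E\{\phi_0(x^T\omega)^2\}\le\mathsf d^2/2$.

Move $x^T\omega$ to the left side of (7.10), square, multiply by $\phi_0$, and use $(a+b)^2\le3a^2+\frac32b^2$. This gives

$$(\bar\beta-\beta_0)^TH(\bar\beta-\beta_0)+\mathsf d^2-2E(\phi_0\kappa)\le\tfrac34E(\bar\eta-\eta_0)^2+\tfrac34\mathsf d^2.$$

Hence $\|\bar\beta-\beta_0\|+\mathsf d\le C\ell$. Since $g'\ge ce^{-L}$, (7.11) now yields

$$ce^{-L}\ell^2\le O_\prec(n^{-1/2})\,\ell.$$

So $\ell\prec n^{-1/2}$, which proves the first assertion.

Finally,

$$n^{-1}\mathrm{tr}\{(Q-H^{-1})H(Q-H^{-1})\}=E\|f_0(Q-H^{-1})x\|^2\le2E\|\omega\|^2+2E\|(f_*-f_0)Qx\|^2\prec n^{-1}.$$

By (7.9), $\|M-H\|_F\prec1$. Lemma 7.3 then gives the bound for $\Omega$. □

We now compare the estimator of Section 2 with the auxiliary one. Let $\tilde\beta$ be as in the proof of Lemma 7.3, and put $b^*=(a_0^T,\tilde\beta^T)^T$.

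**Lemma 7.5.** *For one resample and each $\epsilon>0$, w.o.p., (2.5) is solvable and*

$$\|\hat b-b^*\|\le n^\epsilon\rho_n,\qquad \sum_k\{\hat s_k^2-(H^{-1})_{kk}\}^2\le n^{1+\epsilon}\rho_n^2.$$

*Proof.* We construct a feasible point that nearly solves (2.5). If $q=0$, the spline terms below are absent.

*Step 1: the modification $\chi$ is inactive.* Lemma 7.4 gives $E\|\beta_S\|^2\le C$. By (7.6), $\|\beta_S\|\le C$ w.o.p. Then (A1) gives $\max_i|z_i|\le L/2$ w.o.p. By (7.7), (7.3) and Lemma 7.4, $\tau_i=\Gamma_i+O_\prec(n^{-1/2})$. By Lemma 7.1(a), $\max_i|\eta_i|\le L$ w.o.p.

On this event put

$$\pi_i^o=P_i(\eta_i),\qquad v_i^o=\pi_i^o(1-\pi_i^o),\qquad h_i^o=\Gamma_iv_i^o,\qquad D_i=g_i'(\eta_i)=v_i^o/(1-h_i^o).$$

Then

$$\sum_iX_i(\pi_i^o-Y_i)=0,\qquad ce^{-L}\le h_i^o\le\gamma v_i^o,\qquad T(w_i^o)=\Big(\eta_i,\ \frac12\log\frac{\Gamma_i}{1+D_i\Gamma_i}\Big).$$

*Step 2: the spline equations.* Let $t=n^{-1}\sum_iB_ig_i(\eta_i)$. Since $E(Bf_0)=0$, (7.8) and Lemmas 7.2 and 7.4 give $\|Et\|\prec n^{-1/2}$.

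Let $t_-$ be the same sum computed without observation $i$. By Lemma 7.1(a),

$$t-t_-=n^{-1}B_ig_i(\eta_i)+n^{-1/2}A\Delta_i+O_\prec(n^{-1}),\qquad A=n^{-1/2}\sum_{j\ne i}g_j'(\eta_{j,-})B_jx_j^T.$$

The matrix $A$ is independent of observation $i$ and has $\|A\|_F\le C\sqrt K$. Thus $t-t_-\prec\sqrt K/n$, and (7.4) gives $t\prec\sqrt{K/n}$.

Put $\hat\Sigma=n^{-1}\sum U_iU_i^T$ and $e_i=U_i^T\hat\Sigma^{-1}(t^T,0)^T$. Then $\pi_i^*=\pi_i^o-e_i$ satisfies $\sum U_i(Y_i-\pi_i^*)=0$, and $\sum e_i^2\prec K$. By the Sherman–Morrison formula, (7.3) and (A3),

$$|e_i|\le|U_i^T\hat\Sigma_-^{-1}(t_-^T,0)^T|+C\sqrt n\,\|t-t_-\|\prec K/\sqrt n\le n^{-c}.$$

*Step 3: the leverages.* Let $J_U=n^{-1}\sum D_iU_iU_i^T$, $a_i=U_i^TJ_U^{-1}U_i/n$ and $h_i^*=D_ia_i$. Then $a_i=\tau_i^U/(1+D_i\tau_i^U)$, where $\tau_i^U$ is the same quadratic form with term $i$ removed from $J_U$.

Replacing the weights $D_j$ by their leave-$i$-out values changes $\tau_i^U$ by $O_\prec(n^{-1/2})$. By block inversion, the resulting inverse matrix is $\mathrm{diag}(0,J_-^{-1})$ plus a positive semidefinite matrix. That matrix has rank at most $qK$ and norm $O_\prec(1)$, and it is independent of observation $i$. So (7.3) gives

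$$\tau_i^U=\tau_i+O_\prec(n^{-1/2}+K/n)=\Gamma_i+O_\prec(n^{-1/2}).$$

In particular, $h_i^*=h_i^o+O_\prec(n^{-1/2})$.

*Step 4: comparison.* By Steps 1–3, w.o.p., $w^*=(\pi_i^*,h_i^*)_i$ lies in $\mathcal C$ and $\max_ih_i^*\le1/2-c$. By (7.2), $\Psi(h^*)<\infty$, so $\hat w$ exists. Since $T$ is $C/\delta_n$-Lipschitz and $\eta_i-U_i^Tb^*=O(K^{-d})$,

$$T(w_i^*)=(U_i^Tb^*,\tfrac12\log a_i)+r_i,\qquad \sum_i\|r_i\|^2\prec n\rho_n^2.$$

Take $w=w^*$ in (2.5). Use (7.2) and $\sum_iU_i(\hat\pi_i-\pi_i^*)=0$ to obtain

$$\sum_i\langle T(\hat w_i)-T(w_i^*),\hat w_i-w_i^*\rangle\le-\sum_i\langle r_i,\hat w_i-w_i^*\rangle.$$

By (7.1), $\sum_i\|\hat w_i-w_i^*\|^2\le C\sum_i\|r_i\|^2$. The Lipschitz bound for $T$ and (A4) now give the bound on $\hat b-b^*$.

The map $w\mapsto v/(1-h)$ is Lipschitz on $\mathcal K$ and at least $\delta_n/2$ there. Hence $\|\hat J^{-1}-J_U^{-1}\|_F\prec\sqrt n\,\rho_n$ on the event just described. Block inversion gives $\|J_U^{-1}-\mathrm{diag}(0,J^{-1})\|_F\prec\sqrt K$. Combining these bounds with (7.7) and Lemma 7.4 proves the last claim. □

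**Proof of Theorem 3.1.** By (7.6) and Lemmas 7.1 and 7.4, $u^T(\tilde\beta-\beta_0)\prec n^{-1/2}$, uniformly in $u$. Apply Lemma 7.5, the orthonormality of the spline basis, and a union bound over the $R$ resamples. □

**Proof of Theorem 3.2.** We first record the projection of the estimator on one cluster. By (7.8), (7.7) and Lemmas 7.2 and 7.4, the conditional mean of $\Delta_n$ given the $n$th observation is $-H^{-1}x\,E_Gf_0$. The error has $L^2$ norm $O_\prec(n^{-1/2})$.

Since $Y$ is binary, $E(f_0\mid W,X)=0$ and $E(-f_0Y\mid W,X)=I(\theta,\Gamma)$, we have

$$-E_Gf_0=\nu\{Y-\mu(\theta)\},\qquad \nu=I(\theta,\Gamma)/\dot\mu(\theta)\ge0.63.$$

Averaging over the resampling index gives

$$\sqrt nE(\Delta_n\mid\text{cluster }n)=\psi+\varepsilon,\qquad \psi=\frac1m\sum_j\nu_{nj}\{Y_{nj}-\mu(\theta_{nj})\}H^{-1}X_{nj},$$

where $E\|\varepsilon\|^2\prec1$. Under (A6), $\mathrm{Var}(\psi_k)\ge c$ for every $k$.

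Let $\mathcal G$ be the event of Lemma 7.5, with exponent $\epsilon/8$, for all resamples. Define

$$\begin{aligned}
\Theta_k={}&E\,1_{\mathcal G}\big[\{\sqrt n(\hat\beta_k^{(1)}-\beta_{0k})-\xi_k^{(1)}\}^2+\{(\hat s_k^{(1)})^2-(H^{-1})_{kk}\}^2\big]\\
&+(\Omega-H^{-1})_{kk}^2+E(\zeta_k+\Delta_{n,k})^2+E\varepsilon_k^2.
\end{aligned}$$

By Lemmas 7.2, 7.4 and 7.5, $\sum_k\Theta_k\le n^{1+\epsilon/2}\rho_n^2$ for large $n$. Take $\mathcal E_n=\{k:\Theta_k>n^{-\epsilon/2}\}$, which has the stated size.

Consider any sequence $k=k_n\notin\mathcal E_n$. Passing to a subsequence, assume that

$$(H^{-1})_{kk}\to s^2\in(0,\infty),\qquad \mathrm{Cov}(\xi_k^{(1)},\xi_k^{(2)})\to\sigma^2.$$

If $R=1$, the result follows from Lemma 7.2 and $\Theta_k\to0$.

Suppose $R\to\infty$. Given the data, the $\xi_k^{(r)}$ are i.i.d. Hence $\sigma^2$ is the limit of $\mathrm{Var}\{E(\xi_k\mid\text{data})\}$. Since $\Theta_k\to0$, we may replace $\xi_k$ here by $\sqrt n\tilde\beta_k$. Projecting on the $n$ independent clusters gives

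$$\sigma^2\ge\liminf\mathrm{Var}(\psi_k+\varepsilon_k)\ge c.$$

By Lemma 7.2, all joint moments of finitely many $\xi_k^{(r)}$ converge to those of exchangeable normal variables with variance $s^2$ and covariance $\sigma^2$. As $R\to\infty$, terms with distinct indices dominate in the moments of averages. Therefore the average of the $\xi_k^{(r)}$ has the limiting moments of $N(0,\sigma^2)$, and it converges to that law.

Likewise, the sample variance $(2R^2)^{-1}\sum_{r,r'}(\xi_k^{(r)}-\xi_k^{(r')})^2$ has first two moments converging to $s^2-\sigma^2$ and $(s^2-\sigma^2)^2$. So it converges in probability to $s^2-\sigma^2$.

Because $\Theta_k\to0$ and $P(\mathcal G)\to1$, the same limits hold with $\sqrt n(\hat\beta_k^{(r)}-\beta_{0k})$ in place of $\xi_k^{(r)}$. Also $R^{-1}\sum_r(\hat s_k^{(r)})^2\to s^2$ in probability. Thus $\hat\sigma_k^2\to\sigma^2\le s^2$ in probability, and Slutsky's theorem completes the proof. □
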